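\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cond}[theorem]{Condition}
\numberwithin{equation}{section}
\newcommand{\nf}[1]{\|#1\|_{\mathrm F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cK}{\mathcal K}
\newcommand{\KE}{K_{\mathrm E}}
\newcommand{\CE}{C_{\mathrm E}}
\newcommand{\im}{\mathrm i}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\imag}{Im}

\begin{document}
\title{Imitation Learning for Linear Quadratic Regulators without Regularization: Global Linear Convergence and Sharp Stepsize Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
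\maketitle

\begin{abstract}
Cai, Hong, Chen, and Wang showed that alternating gradient updates solve generative adversarial imitation learning for linear quadratic regulators, provided that the regularizer is $\gamma$-strongly convex and a compatibility condition holds. We remove both hypotheses without changing the algorithm. For every smooth convex regularizer, the iterates converge to a saddle point, and the squared proximal gradient falls below $\varepsilon$ within $O(\varepsilon^{-1/2})$ iterations rather than $O(\varepsilon^{-1})$. This exponent is optimal for the algorithm. The convergence is Q-linear from the first iteration when $\gamma>0$. The same holds with no regularizer when the true cost lies in the relative interior of the feasible set, and the expert policy is then recovered exactly. We also determine, up to constants, the ratios of cost stepsize to policy stepsize that guarantee convergence. Ratios below a constant suffice, as do ratios above a constant times $1/\gamma$, while in between the iterates can circle forever.
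\end{abstract}

\section{Introduction}
Imitation learning seeks a policy that reproduces the behavior of an expert. Inverse reinforcement learning \citep{ng} does so through a cost function that explains this behavior. Generative adversarial imitation learning (GAIL) \citep{ho} learns the policy and the cost together, as the two players of a minimax problem who take gradient steps in turn.

The linear quadratic regulator (LQR) is a basic test for such methods. Its cost is nonconvex in the policy and becomes infinite once the policy fails to stabilize the system. \citet{cai} proved that the alternating gradient algorithm for GAIL nevertheless converges globally in this setting. Their main theorem bounds by $O(1/\varepsilon)$ the number of iterations needed to bring the squared proximal gradient below $\varepsilon$. For an interior and nondegenerate saddle point, they also obtain a Q-linear rate after an unspecified number of iterations.

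Two hypotheses limit this result. First, the regularizer must be $\gamma$-strongly convex with $\gamma>0$, which in general moves the limiting policy away from the expert. Second, the ratio $\lambda/\eta$ of the cost stepsize to the policy stepsize must be small, for stability, and also at least of order $1/\gamma$, for convergence. A compatibility condition is imposed so that both demands can be met. As we explain in \S\ref{sec:global}, it restricts the diameter of the set of candidate costs, however large $\gamma$ is.

In this paper, we analyze the same algorithm, with exact gradients and constant stepsizes, without these hypotheses.
\begin{enumerate}
\item[(i)] For any smooth convex regularizer and any compact convex set of positive definite costs, the iterates remain stabilizing and converge to a saddle point. The iteration bound improves to $O(\varepsilon^{-1/2})$ (Theorem \ref{thm:global}), and this exponent cannot be lowered (Proposition \ref{prop:lower}).
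\item[(ii)] The convergence is Q-linear from the first iteration, with an explicit factor, for every $\gamma>0$. It is also Q-linear with no regularizer, if the true cost is in the relative interior of the feasible set or this set is a polytope. The limiting policy is then the expert (Lemma \ref{lem:qg} and Theorem \ref{thm:linear}).
\item[(iii)] Up to constants, either one of the two demands on $\lambda/\eta$ suffices by itself (Theorems \ref{thm:global} and \ref{thm:fast}). When both are violated, convergence can fail for arbitrarily small stepsizes (Theorem \ref{thm:cycle}).
\end{enumerate}
Two properties of LQR replace strong convexity. The square root of the suboptimality of a policy is Lipschitz in the cost parameter, which lets a single potential function control both stability and convergence. In addition, the dual function is curved in every direction that changes the optimal policy.

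The closest later work is that of \citet{yang}, who prove a global linear rate for alternating updates under a two-sided Polyak--{\L}ojasiewicz (PL) condition and name the regularized LQR problem as an example. Their theorem concerns unconstrained, globally smooth objectives. See \citet{kalogiannis} for constrained problems and \citet{rankawat} for a recent algorithm in this class. Without a regularizer, our objective is linear in the cost, with a slope that vanishes at the expert, so the two-sided PL condition fails in general. For Markov decision processes, sublinear rates for GAIL are given by \citet{zhang}, \citet{guan}, and \citet{zhou}. Failures of descent-ascent under PL conditions were constructed by \citet{mourrat} and \citet{ha} for general objectives, whereas our example lies within LQR imitation learning.

Several of our tools come from earlier work. We use two identities of \citet{fazel}, and we bound the Hessian on sublevel sets in the manner of \citet{bu}. Our potential $\Phi_i$ has the form used by \citet{yang}, with the players exchanged. The view of one update as an inexact gradient step on a value function appears in \citet{du}, in the local analysis of \citet{cai}, and, for constrained Markov decision processes, in \citet{lu}. \citet{pirotta} exploit the linear dependence of the expert's policy gradient on the cost. The passages from function values to gradients \citep{nesterov} and from quadratic growth to linear rates \citep{necoara} are standard in convex minimization. The proof of Theorem \ref{thm:fast} adapts the potential function of \citet{cai}.

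We describe the setting in \S\ref{sec:back} and the algorithm in \S\ref{sec:alg}. The results are stated in \S\ref{sec:main}, and \S\ref{sec:sketch} derives the convergence rates from a few lemmas. All remaining proofs are in \S\ref{app:lower}--\S\ref{app:geo}.

\vskip4pt
\noindent\textbf{Notation.} The spectral and Frobenius norms are $\|\cdot\|$ and $\nf{\cdot}$. Gradients, distances, projections, and smoothness refer to the Frobenius inner product $\ip{\cdot}{\cdot}$. We write $a_i\asymp b_i$ if each sequence is at most a constant multiple of the other.

\section{Background}\label{sec:back}
This section recalls the setting of \citet{cai}.

\subsection{Linear Quadratic Regulator}
The state $x_t\in\mathbb R^d$ and action $u_t\in\mathbb R^k$ obey $x_{t+1}=Ax_t+Bu_t$. The initial state is random, with $\Sigma_0=\mathbb E[x_0x_0^\top]$ and $\mu=\sigma_{\min}(\Sigma_0)>0$. A policy is a matrix $K$ acting by $u_t=-Kx_t$. We write $\cK$ for the open set of stabilizing policies, those for which $A-BK$ has spectral radius less than one. For $K\in\cK$ and a cost parameter $\theta=\diag(Q,R)\succ0$, let
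\[
\Sigma_K=\mathbb E\sum_{t\ge0}x_tx_t^\top,\qquad V(K)=\diag(\Sigma_K,K\Sigma_KK^\top),
\]
\[
C(K;\theta)=\mathbb E\sum_{t\ge0}\bigl(x_t^\top Qx_t+u_t^\top Ru_t\bigr)=\ip{V(K)}{\theta}.
\]
The map $V$ is smooth on $\cK$, and we denote its derivative by $V'$. The cost $C(\cdot;\theta)$ has a unique minimizer $K^*(\theta)\in\cK$, which is optimal among all control sequences \citep{anderson}. The suboptimality of $K$ is
\[
\delta(K,\theta)=C(K;\theta)-C(K^*(\theta);\theta).
\]

\subsection{Imitation Learning}
The candidate costs form a compact convex set $\Theta$ of diameter $D$, with $\alpha I\preceq\theta\preceq\beta I$ on $\Theta$ for some $\alpha,\beta>0$. The expert uses $\KE=K^*(\tilde\theta)$ for an unknown $\tilde\theta\in\Theta$, and its trajectories provide $V(\KE)$. The aim is to find $\KE$ together with a cost for which it is optimal. Such a cost is usually not unique.

\section{Algorithm}\label{sec:alg}
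\subsection{Minimax Formulation}
GAIL solves
\begin{equation}\label{eq:obj}
\min_{K\in\cK}\max_{\theta\in\Theta}m(K,\theta),\qquad m(K,\theta)=C(K;\theta)-C(\KE;\theta)-\psi(\theta).
\end{equation}
The regularizer $\psi$ is $\nu$-smooth and $\gamma$-strongly convex on the space of symmetric block diagonal matrices. We allow $\gamma=0$, and in particular $\psi\equiv0$. The dual problem is to minimize the convex function
\begin{equation}\label{eq:h}
h(\theta)=-\min_{K'\in\cK}m(K',\theta)=\delta(K,\theta)-m(K,\theta)=\delta(\KE,\theta)+\psi(\theta),
\end{equation}
where $K\in\cK$ is arbitrary. Let $h^*$ be its minimum over $\Theta$ and $\Theta^*$ its set of minimizers.

Regularization introduces a bias. A saddle point $(K^*,\theta^*)$ with $\theta^*$ interior to $\Theta$ satisfies $V(K^*)-V(\KE)=\nabla\psi(\theta^*)$. Hence $K^*=\KE$ only if the expert is already optimal for a minimizer of $\psi$.

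\subsection{Gradient Algorithm}
Starting from $K_0\in\cK$ and $\theta_0\in\Theta$, the algorithm of \citet{cai} performs
\begin{equation}\label{eq:alg}
K_{i+1}=K_i-\eta\nabla_KC(K_i;\theta_i),\qquad \theta_{i+1}=\Pi_\Theta[\theta_i+\lambda g_i],
\end{equation}
where $\eta,\lambda>0$, $\Pi_\Theta$ is the projection onto $\Theta$, and
\[
g_i=\nabla_\theta m(K_{i+1},\theta_i)=V(K_{i+1})-V(\KE)-\nabla\psi(\theta_i).
\]
We abbreviate $X_i=K_{i+1}-K_i$, $\Delta_i=\theta_{i+1}-\theta_i$, and $\delta_i=\delta(K_i,\theta_i)$.

\section{Main Results}\label{sec:main}
We treat stability, global convergence, and linear convergence in this order, and then turn to the stepsize ratio. Let
\[
\CE=\max_{\theta\in\Theta}C(\KE;\theta),\qquad \omega=\max_\Theta\psi-\min_\Theta\psi.
\]
For a level $S\ge \CE/\alpha$, define
\begin{equation}\label{eq:const}
\cK_S=\{K\in\cK:\tr V(K)\le S\},\quad \nu_S=\frac{10\beta S^2(\mu+\|B\|^2S)}{\mu^2},\quad \ell=\frac S\alpha,\quad q=\frac{2\eta\alpha\mu^2}{S}.
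\end{equation}
Since $C(K;\theta)\ge\alpha\tr V(K)$, the set $\cK_S$ contains $\KE$ and every $K^*(\theta)$ with $\theta\in\Theta$. In particular $S\ge\mu$, so $\eta\le1/\nu_S$ implies $q\le1/5$ and $\eta\alpha\mu\le1/10$.

\subsection{Stability Guarantee}
\begin{cond}\label{con:step}
For some $S\ge\bigl(2\CE+\omega+C(K_0;\theta_0)\bigr)/\alpha$, the stepsizes satisfy
\[
\eta\le1/\nu_S,\qquad \lambda\nu\le1/2,\qquad \lambda/\eta\le\frac{\alpha^2\mu^2}{20S^2}.
\]
\end{cond}
The last inequality is equivalent to $\lambda\ell\le q/40$. It has the same form as the stability requirement of \citet{cai}, with a different constant. Condition \ref{con:step} does not involve $\gamma$ and places no lower bound on $\lambda/\eta$, so it can be met for every problem and initial point.

\begin{lemma}\label{lem:stable}
Under Condition \ref{con:step}, we have $C(K_i;\theta_i)\le\alpha S$ and $K_i\in\cK_S$ for all $i\ge0$.
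\end{lemma}
\begin{proof}The proof is in \S\ref{sec:pstable}.\end{proof}

\subsection{Global Convergence}\label{sec:global}
There may be many saddle points, but they share one policy.
\begin{lemma}\label{lem:saddle}
The set of saddle points of \eqref{eq:obj} is nonempty and has the form $\{K^*\}\times\Theta^*$. For all $\theta\in\Theta$, we have $\delta(K^*,\theta)\le h(\theta)-h^*$. If $\psi\equiv0$, then $K^*=\KE$ and $\Theta^*=\{\theta\in\Theta:K^*(\theta)=\KE\}$.
\end{lemma}
\begin{proof}The proof is in \S\ref{app:saddle}.\end{proof}

We measure stationarity as \citet{cai} do, with the sign in the second component taken in the ascent direction:
\[
L(K,\theta)=\bigl(\nabla_Km(K,\theta),\ \theta-\Pi_\Theta[\theta+\nabla_\theta m(K,\theta)]\bigr),\qquad
\Gamma(\varepsilon)=\min\{i:\nf{L(K_i,\theta_i)}^2\le\varepsilon\}.
\]
Our potential functions are
\[
\Phi_i=h(\theta_i)-h^*+\delta_i,\qquad Z_i=\frac{\dist(\theta_i,\Theta^*)^2}{2\lambda}+\frac{4\Phi_i}{q}.
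\]

\begin{theorem}\label{thm:global}
Under Condition \ref{con:step}, $(K_i,\theta_i)$ converges to a saddle point $(K^*,\theta_\infty)$. For all $i\ge1$ and $\varepsilon>0$,
\[
\frac{\alpha\mu}2\nf{K_i-K^*}^2\le\Phi_i\le\frac{Z_0}{i},\qquad \Gamma(\varepsilon)\le2\Bigl\lceil\sqrt{c_LZ_0/\varepsilon}\Bigr\rceil,
\]
where $c_L=\max\{(4\nu_S+64\ell)/q,\,4\lambda,\,4/\lambda\}$. Moreover, $\Phi_i=o(1/i)$ and $\nf{L(K_i,\theta_i)}^2=o(1/i^2)$.
\end{theorem}
\begin{proof}The proof is in \S\ref{sec:pglobal}.\end{proof}

For comparison, \citet{cai} prove $\Gamma(\varepsilon)=O(1/\varepsilon)$ under the compatibility condition $\alpha_Q\alpha_R\alpha^2\gamma\ge14\sigma_\theta\nu_VM(\alpha F+2M)$, written here in their notation, where $\nu_V$ is a smoothness constant of $V$. Their definitions give $\sigma_\theta\ge\alpha_R$, $M\ge\alpha_Q\tr\Sigma_0$, and $F\ge\sup_\Theta\nf{\nabla\psi}/\sqrt2\ge\gamma D/(2\sqrt2)$. Their condition therefore forces $D\le\alpha/(4\nu_V\tr\Sigma_0)$, whatever the regularizer. Theorem \ref{thm:global} has no such restriction, and in this generality its exponents are optimal.

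\begin{proposition}\label{prop:lower}
There are a problem with $d=k=1$ and $\psi\equiv0$, and a point $\theta_0\in\Theta$, such that the following holds for all $K_0\in\cK$, all stepsizes satisfying Condition \ref{con:step}, and all $p>0$. The sequences $i^{1+p}\nf{K_i-K^*}^2$ and $i^{2+p}\nf{L(K_i,\theta_i)}^2$ are unbounded, and $\varepsilon^{1/2-p}\Gamma(\varepsilon)$ is unbounded as $\varepsilon\to0$.
\end{proposition}
\begin{proof}The proof is in \S\ref{app:lower}.\end{proof}

\subsection{Q-Linear Convergence}
In the example above, $\Theta$ barely touches the cone of costs that explain the expert. The next condition excludes this degeneracy.
\begin{cond}\label{con:qg}
There is $\sigma>0$ such that $h(\theta)-h^*\ge(\sigma/2)\dist(\theta,\Theta^*)^2$ for all $\theta\in\Theta$.
\end{cond}

\begin{lemma}\label{lem:qg}
Condition \ref{con:qg} holds in each of the following cases:
\begin{enumerate}
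\item[(i)] $\gamma>0$, in which case one may take $\sigma=\gamma$;
\item[(ii)] $\psi\equiv0$ and $\tilde\theta$ is in the relative interior of $\Theta$, with $\sigma$ given in \eqref{eq:sigma};
\item[(iii)] $\psi\equiv0$ and $\Theta$ is a polytope.
\end{enumerate}
\end{lemma}
\begin{proof}The proof is in \S\ref{app:qg}.\end{proof}

\begin{theorem}\label{thm:linear}
Under Conditions \ref{con:step} and \ref{con:qg}, let $\upsilon=1-\bigl(1+1/(\lambda\sigma)+4/q\bigr)^{-1}$. Then for all $i\ge0$,
\[
Z_{i+1}\le\upsilon Z_i,\qquad \nf{K_i-K^*}^2\le\eta\upsilon^iZ_0,\qquad \nf{\theta_i-\theta_\infty}^2\le8\lambda\upsilon^iZ_0.
\]
\end{theorem}
\begin{proof}The proof is in \S\ref{sec:plinear}.\end{proof}

Case (i) covers every problem considered by \citet{cai}, with no assumption on the location of the saddle point or on the Riccati equation. Case (ii) covers almost every $\tilde\theta\in\Theta$. For such experts, unregularized GAIL finds $\KE$ and an explaining cost to accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations. The stepsizes do not depend on $\sigma$.

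\subsection{Stepsize Ratio}
The upper bound on $\lambda/\eta$ in Condition \ref{con:step} can be exchanged for a lower bound of order $1/\gamma$.
\begin{theorem}\label{thm:fast}
Fix $A,B,\Sigma_0,\Theta,\KE$, and $S_0>0$. There are $c,\bar\lambda>0$, depending only on these data, with the following property. If $\gamma>0$, $\max\{\nu,\omega,\tr V(K_0)\}\le S_0$, and
\[
\lambda\le\bar\lambda,\qquad \lambda/\eta\ge c/\gamma,
\]
then the policies stay in a compact subset of $\cK$, and $(K_i,\theta_i)$ converges R-linearly to the unique saddle point.
\end{theorem}
\begin{proof}The proof is in \S\ref{app:fast}.\end{proof}

The two bounds cannot both be dropped.
\begin{theorem}\label{thm:cycle}
There are a problem with $d=16$, $k=6$, and $\tilde\theta$ in the relative interior of $\Theta$, and constants $c',\bar\lambda'>0$, with the following property. Let $\psi(\theta)=(\gamma/2)\nf{\theta-\tilde\theta}^2$ with $\gamma\ge0$, so that $K^*=\KE$. Suppose that
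\[
\lambda\le\bar\lambda',\qquad c'\le\lambda/\eta\le1/(264\gamma),
\]
where the last inequality is void for $\gamma=0$. Then there is an initial point with $K_0\in\cK$ and $\tr V(K_0)\le c'$ from which neither $K_i$ nor $\theta_i$ converges, and $\nf{K_i-K^*}$ is a positive constant.
\end{theorem}
\begin{proof}The proof is in \S\ref{app:cycle}.\end{proof}

On this problem, for $\gamma\le1$ and $\tr V(K_0)\le c'$, the constants in Condition \ref{con:step} and Theorem \ref{thm:fast} can be chosen independently of $\gamma$. Thus both thresholds for $\lambda/\eta$, of orders $1$ and $1/\gamma$, are sharp up to factors independent of $\gamma$.

\section{Proof Sketch}\label{sec:sketch}
This section proves Lemma \ref{lem:stable} and Theorems \ref{thm:global} and \ref{thm:linear}. Only the proofs of the auxiliary lemmas are deferred.

\subsection{Proof of Stability Guarantee}\label{sec:pstable}
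We use three lemmas. The first describes the policy update.
\begin{lemma}\label{lem:policy}
Let $S\ge\CE/\alpha$, $\theta\in\Theta$, $K\in\cK$, and $G=\nabla_KC(K;\theta)$.
\begin{enumerate}
\item[(i)] We have $\alpha\mu\nf{K-K^*(\theta)}^2\le\delta(K,\theta)\le S\nf G^2/(4\alpha\mu^2)$.
\item[(ii)] The set $\cK_S$ is compact, and the Hessian of $C(\cdot;\theta)$ has operator norm at most $\nu_S$ on it.
\item[(iii)] If $C(K;\theta)\le\alpha S$ and $\eta\le1/\nu_S$, then the segment from $K$ to $K-\eta G$ lies in $\cK_S$, and
\[
\delta(K-\eta G,\theta)\le\delta(K,\theta)-\eta\nf G^2/2\le(1-q)\delta(K,\theta),\qquad \nf G^2\le2\nu_S\delta(K,\theta).
\]
\end{enumerate}
\end{lemma}
\begin{proof}The proof is in \S\ref{app:policy}.\end{proof}

The second bounds how much of this progress a change of cost can undo.
\begin{lemma}\label{lem:lip}
Let $S\ge\CE/\alpha$, $K\in\cK_S$, and $\theta,\theta'\in\Theta$. Then
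\[
\bigl|\sqrt{\delta(K,\theta')}-\sqrt{\delta(K,\theta)}\bigr|\le\sqrt\ell\,\nf{\theta'-\theta},\qquad
\nf{V(K)-V(K^*(\theta))}\le2\sqrt{\ell\,\delta(K,\theta)}.
\]
\end{lemma}
\begin{proof}The proof is in \S\ref{app:lip}.\end{proof}

The third is the usual inequality for a projected gradient step.
\begin{lemma}\label{lem:three}
If $K_{i+1}\in\cK$ and $\lambda\nu\le1/2$, then for all $\theta\in\Theta$,
\[
m(K_{i+1},\theta)-m(K_{i+1},\theta_{i+1})\le\frac{\nf{\theta_i-\theta}^2-\nf{\theta_{i+1}-\theta}^2}{2\lambda}-\frac{\nf{\Delta_i}^2}{4\lambda}.
\]
\end{lemma}
\begin{proof}The proof is in \S\ref{app:three}.\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
By \eqref{eq:h}, $\Phi_0\le\CE+\omega+C(K_0;\theta_0)$. Suppose that $K_i\in\cK$ and $\Phi_i\le\Phi_0$. Then
\[
C(K_i;\theta_i)\le\CE+\delta_i\le\CE+\Phi_0\le\alpha S.
\]
Lemma \ref{lem:policy}(iii) gives $K_{i+1}\in\cK_S$ and $\delta(K_{i+1},\theta_i)\le(1-q)\delta_i$. Put $e_i=\delta_{i+1}-\delta(K_{i+1},\theta_i)$. By Lemma \ref{lem:lip}, Young's inequality, and $\lambda\ell\le q/40$,
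\begin{equation}\label{eq:e}
e_i\le2\sqrt{\ell\delta_i}\,\nf{\Delta_i}+\ell\nf{\Delta_i}^2\le\frac q4\delta_i+\frac{5\ell}q\nf{\Delta_i}^2\le\frac q4\delta_i+\frac{\nf{\Delta_i}^2}{8\lambda}.
\end{equation}
By \eqref{eq:h}, Lemma \ref{lem:three} with $\theta=\theta_i$ reads $h(\theta_{i+1})-h(\theta_i)\le e_i-3\nf{\Delta_i}^2/(4\lambda)$. Adding $\delta_{i+1}-\delta_i\le e_i-q\delta_i$ and using \eqref{eq:e}, we obtain
\begin{equation}\label{eq:dec}
\Phi_i-\Phi_{i+1}\ge\frac q2\delta_i+\frac{\nf{\Delta_i}^2}{2\lambda}.
\end{equation}
Hence $\Phi_{i+1}\le\Phi_0$, and induction proves both the lemma and \eqref{eq:dec} for all $i$.
\end{proof}

\subsection{Proof of Global Convergence}\label{sec:pglobal}
For the last-iterate bound on $L$, we compare consecutive steps. Let
\[
\mathcal H_i=\int_0^1\nabla_K^2C(K_i+tX_i;\theta_i)\,dt,\qquad W_i=V(K_{i+2})-V(K_{i+1}).
\]
\begin{lemma}\label{lem:steps}
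Suppose that $\lambda\nu\le1/2$ and that the segments $[K_i,K_{i+1}]$ and $[K_{i+1},K_{i+2}]$ lie in $\cK$. Then
\begin{align}
\frac{\nf{X_{i+1}}^2}\eta+\frac{\nf{\Delta_{i+1}}^2}\lambda&\le\frac{\nf{X_i-\eta\mathcal H_iX_i}^2}\eta+\Bigl(\frac1\lambda-\gamma\Bigr)\nf{\Delta_i}^2\notag\\
&\qquad+2\lambda\nf{W_i}^2+2\ip{\Delta_i}{W_i-V'(K_{i+1})X_{i+1}},\label{eq:steps}\\
\ip{g_{i+1}}{\Delta_{i+1}}&\le2\nf{\Delta_i}^2/\lambda+2\lambda\nf{W_i}^2.\label{eq:ascent}
\end{align}
\end{lemma}
\begin{proof}The proof is in \S\ref{app:steps}.\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
\emph{Convergence of the iterates.} Fix $\theta^*\in\Theta^*$. Since $m(K_{i+1},\theta^*)\ge-h^*$, the left-hand side of Lemma \ref{lem:three} at $\theta=\theta^*$ is at least $\Phi_{i+1}-2\delta_{i+1}$. By \eqref{eq:e} and \eqref{eq:dec},
\[
\delta_{i+1}\le\delta_i+\nf{\Delta_i}^2/(8\lambda)\le(2/q)(\Phi_i-\Phi_{i+1}).
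\]
Therefore $Z_i(\theta^*)=\nf{\theta_i-\theta^*}^2/(2\lambda)+4\Phi_i/q$ satisfies
\begin{equation}\label{eq:Z}
Z_{i+1}(\theta^*)+\Phi_{i+1}\le Z_i(\theta^*),\qquad\text{and hence}\qquad Z_{i+1}+\Phi_{i+1}\le Z_i.
\end{equation}
Thus $\sum_{i\ge1}\Phi_i\le Z_0$. As $\Phi_i$ is nonincreasing, $\Phi_i\le Z_0/i$ and $\Phi_i=o(1/i)$. Comparing both $K_i$ and $K^*$ with $K^*(\theta_i)$, Lemmas \ref{lem:policy}(i) and \ref{lem:saddle} give
\[
\sqrt{\alpha\mu}\,\nf{K_i-K^*}\le\sqrt{\delta_i}+\sqrt{h(\theta_i)-h^*}\le\sqrt{2\Phi_i}.
\]
Let $\theta_\infty$ be a limit point of $\theta_i$. It lies in $\Theta^*$, because $h$ is continuous by \eqref{eq:h} and Lemma \ref{lem:lip}. The nonincreasing sequence $Z_i(\theta_\infty)$ tends to zero along a subsequence, so $\theta_i\to\theta_\infty$.

\emph{The bound on $\Gamma$.} Write $L_i=L(K_i,\theta_i)$. Its first component has squared norm at most $2\nu_S\delta_i$. By Lemma \ref{lem:lip}, its second component differs from $\theta_i-\Pi_\Theta[\theta_i+g_i]$ by at most $\nf{V(K_i)-V(K_{i+1})}\le4\sqrt{\ell\delta_i}$. The function $t\mapsto\nf{\theta_i-\Pi_\Theta[\theta_i+tg_i]}$ is nondecreasing, and its quotient by $t$ is nonincreasing \citep[Theorem 10.9]{beck}. Its value at $t=1$ therefore lies between $\nf{\Delta_i}$ and $\nf{\Delta_i}/\lambda$. With \eqref{eq:dec}, this gives
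\[
\nf{L_i}^2\le(2\nu_S+32\ell)\delta_i+2\max\{1,\lambda^{-2}\}\nf{\Delta_i}^2\le c_L(\Phi_i-\Phi_{i+1}).
\]
Summing over $n\le i<2n$ yields $\min_{n\le i<2n}\nf{L_i}^2\le c_LZ_0/n^2$, which proves the bound on $\Gamma$. (If $Z_0=0$, then $L_0=0$.)

\emph{The last iterate.} Lemma \ref{lem:policy} gives $\nf{X_i}^2\asymp\delta_i$, so the preceding comparisons also show that
\begin{equation}\label{eq:r}
\nf{L_i}^2\asymp r_i,\qquad\text{where}\quad r_i=(1-\eta\alpha\mu)\nf{X_i}^2/\eta+\nf{\Delta_i}^2/\lambda.
\end{equation}
We claim that $r_i$ is eventually nonincreasing. By Lemma \ref{lem:policy}(i), $\nabla_K^2C(K^*;\theta_\infty)\succeq2\alpha\mu I$. Hence $\alpha\mu I\preceq\mathcal H_i\preceq I/\eta$ for large $i$. Since $\tr V(K^*)\le\CE/\alpha<S$, a ball around $K^*$ lies in $\cK_S$. On this ball,
\[
\nf{V(K)-V(K^*)}^2\le4\ell\,\delta(K,\theta_\infty)\le2\ell\nu_S\nf{K-K^*}^2.
\]
So $V'(K^*)$ has squared operator norm at most $2\ell\nu_S$. The last two terms in \eqref{eq:steps} thus sum to at most $(4\lambda\ell\nu_S+o(1))\nf{X_{i+1}}^2$, and $4\lambda\ell\nu_S\le q\nu_S/10\le\alpha\mu/5$. For large $i$, \eqref{eq:steps} now gives $r_{i+1}\le r_i$. Finally, $\sum_{j\ge i}r_j=O(\Phi_i)=o(1/i)$, and monotonicity yields $r_i=o(1/i^2)$.
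\end{proof}

\subsection{Proof of Q-Linear Convergence}\label{sec:plinear}
\begin{proof}[Proof of Theorem \ref{thm:linear}]
Condition \ref{con:qg} gives $Z_{i+1}\le(1/(\lambda\sigma)+4/q)\Phi_{i+1}$. Inserting this in \eqref{eq:Z} yields $Z_{i+1}\le\upsilon Z_i$. Next, $\nf{K_i-K^*}^2\le2\Phi_i/(\alpha\mu)\le qZ_i/(2\alpha\mu)\le\eta Z_i$. Let $\theta^*$ be the point of $\Theta^*$ nearest to $\theta_i$. By \eqref{eq:Z}, $\nf{\theta_j-\theta^*}^2\le2\lambda Z_i$ for all $j\ge i$. Taking $j=i$ and $j\to\infty$ gives $\nf{\theta_i-\theta_\infty}^2\le8\lambda Z_i$.
\end{proof}

\appendix
\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}
\begin{proof}
Let $A=B=\Sigma_0=1$ and $\tilde\theta=\diag(1,1)$, so that $\KE=(\sqrt5-1)/2$. Put $e_\pm=\diag(1,\pm1)/\sqrt2$. The function $\varphi(s)=e^{-1/s}$, with $\varphi(0)=0$, is convex on $[0,1/2]$. Define
\[
\Theta=\{\tilde\theta+se_++te_-:\ 0\le s\le1/2,\ \varphi(s)\le t\le\varphi(1/2)\}.
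\]
The linear functional $\theta\mapsto\nabla_KC(\KE;\theta)$ vanishes at $\tilde\theta$. It is nonzero, because $\Sigma_K=1/(1-(1-K)^2)$ has nonzero derivative at $\KE$. Its kernel is therefore the line $t=0$, and $\Theta^*=\{\tilde\theta\}$. Take any $\theta_0\ne\tilde\theta$, and let $s_i$ be the $s$-coordinate of $\theta_i$. Then $s_0>0$.

The gradient step cannot decrease $s$, since $\ip{g_i}{e_+}=\delta(K_{i+1},\tilde\theta)/\sqrt2\ge0$. The vector $N_i=\theta_i+\lambda g_i-\theta_{i+1}$ is normal to $\Theta$ at $\theta_{i+1}$, and $\nf{N_i}\le\lambda\nf{g_i}\le2\lambda S$. If $s_{i+1}<1/2$, the tangent cone at $\theta_{i+1}$ contains $e_+$ or $e_++\varphi'(s_{i+1})e_-$, so $\ip{N_i}{e_+}\le\varphi'(s_{i+1})\nf{N_i}$. Hence
\[
s_i\le s_{i+1}+2\lambda S\varphi'(s_{i+1}),
\]
which also holds trivially if $s_{i+1}=1/2$. For each integer $a\ge1$ there is thus a constant $c_a$ with $s_i\le s_{i+1}(1+c_as_{i+1}^a)$. It follows that all $s_i$ are positive and, by Bernoulli's inequality, that $s_{i+1}^{-a}\le s_i^{-a}+ac_a$. Since $\theta_i\to\tilde\theta$,
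\[
\sum_{j\ge i}\nf{\Delta_j}\ge s_i\ge(s_0^{-a}+ac_ai)^{-1/a}\qquad\text{for every }a\ge1.
\]
Consequently there is no $p>0$ for which
\begin{equation}\label{eq:tail}
\sum_{j\ge i}\nf{\Delta_j}^2=O(i^{-1-p}).
\end{equation}
Indeed, the Cauchy--Schwarz inequality on dyadic blocks would then give $\sum_{j\ge i}\nf{\Delta_j}=O(i^{-p/2})$. We show that each of the three bounds to be excluded implies \eqref{eq:tail} for some $p>0$.

Suppose that $\nf{K_i-\KE}^2=O(i^{-1-p})$. Then $\nf{\nabla_KC(K_i;\theta_i)}^2=\nf{X_i}^2/\eta^2$ obeys the same bound, and by local smoothness so does $\nf{\nabla_KC(\KE;\theta_i)}^2$. Lemma \ref{lem:policy}(i) gives $\Phi_i=O(i^{-1-p})$, and \eqref{eq:dec} gives \eqref{eq:tail}.

If $\nf{L_i}^2=O(i^{-2-p})$, then \eqref{eq:tail} follows from \eqref{eq:r}.

Finally, suppose that $\Gamma(\varepsilon)=O(\varepsilon^{p-1/2})$, where we may assume $p<1/2$. No iterate is a saddle point, so $L_i\ne0$ for all $i$ and $\Gamma(\varepsilon)\to\infty$. Since $r_i$ is eventually nonincreasing, \eqref{eq:r} gives $\nf{L_i}^2=O(i^{-2/(1-2p)})$, which is the previous case.
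\end{proof}

\section{Proof of Theorem \ref{thm:fast}}\label{app:fast}
The potential used below can be large at $i=0$ when $\lambda/\eta$ is large. We therefore first find a later iteration at which it is bounded independently of the stepsizes and of $\gamma$.
\begin{proof}
\emph{Step 1: initial phase.} Take $\bar\lambda\le\min\{1,1/(2S_0)\}$. Put $\epsilon=\sqrt{\eta/\lambda}$ and $T=\lceil1/(\lambda\epsilon)\rceil$. Since $\gamma\le\nu\le S_0$, we have $\epsilon\le\sqrt{S_0/c}$. By Lemma \ref{lem:policy}(ii), the admissible $K_0$ form a compact set. Fix a closed neighborhood $\mathcal B\subset\cK$ of this set, of some positive radius. In this step, implicit constants depend only on the data of the theorem.

The gradient $\nabla_KC$ is bounded on $\mathcal B\times\Theta$, and $\eta T=O(\epsilon)$. Hence, for large $c$ and all $i\le2T$, we have $K_i\in\mathcal B$, $\nf{X_i}=O(\eta)$, and $\nf{V(K_i)-V(K_0)}=O(\epsilon)$. For $f=m(K_0,\cdot)$ and $i<2T$, Lemma \ref{lem:three} gives
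\[
f(\theta)-f(\theta_{i+1})\le\frac{\nf{\theta_i-\theta}^2-\nf{\theta_{i+1}-\theta}^2}{2\lambda}-\frac{\nf{\Delta_i}^2}{4\lambda}+O(\epsilon)\nf{\theta-\theta_{i+1}}.
\]
Take for $\theta$ a maximizer of $f$ and average over $i<T$. This produces $j\le T$ with $\max_\Theta f-f(\theta_j)=O(\epsilon)$. Taking instead $\theta=\theta_i$ and using Young's inequality gives
\[
\nf{\Delta_i}^2/(2\lambda)\le f(\theta_{i+1})-f(\theta_i)+O(\lambda\epsilon^2).
\]
The sum of the right-hand side over $j\le i<j+T$ is at most $O(\epsilon)$, and $\epsilon/T\le\eta$. So there are $i_0<2T$ and a constant $c_0$, depending only on the data, such that
\begin{equation}\label{eq:burn}
K_{i_0},K_{i_0+1}\in\mathcal B,\qquad\nf{X_{i_0}}^2/\eta+\nf{\Delta_{i_0}}^2/\lambda\le c_0\eta.
\end{equation}

\emph{Step 2: stability.} Let $c_1=\max_{\mathcal B\times\Theta}C+c_0/(\beta\mu)$ and $S=(c_1+\CE+S_0)/\alpha$. Let $\tau$ bound the operator norm of $V'$ on $\cK_S$. Increase $c$ and decrease $\bar\lambda$ so that $c\ge72\nu_S$, $\eta\nu_S\le1/8$, and $2\lambda\tau^2\le\nu_S$. With $m_i=m(K_i,\theta_i)$, define
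\[
\rho_i=(1+3\eta\nu_S)\frac{\nf{X_i}^2}\eta+\frac{\nf{\Delta_i}^2}\lambda,\qquad \Psi_i=m_{i+1}+h^*+\frac{\rho_i}{24\eta\nu_S}.
\]
By \eqref{eq:h}, $m_i+h^*\le\delta_i$. Together with \eqref{eq:burn} and $\nu_S\ge10\beta\mu$, this gives $\Psi_{i_0}\le c_1$. Also $C(K_{i_0};\theta_{i_0})\le\alpha S$.

Suppose that $C(K_i;\theta_i)\le\alpha S$ and $\Psi_i\le c_1$ for some $i\ge i_0$. Since $h^*\ge\min_\Theta\psi$,
\[
C(K_{i+1};\theta_{i+1})\le\Psi_i+\CE+\omega\le\alpha S.
\]
By Lemma \ref{lem:policy}(iii), both segments in Lemma \ref{lem:steps} lie in $\cK_S$. We bound the terms of \eqref{eq:steps} as follows:
\begin{gather*}
\nf{X_i-\eta\mathcal H_iX_i}^2\le(1+3\eta\nu_S)\nf{X_i}^2,\qquad 2\lambda\nf{W_i}^2\le\nu_S\nf{X_{i+1}}^2,\\
\ip{\Delta_i}{W_i-V'(K_{i+1})X_{i+1}}\le\nu_S\nf{X_{i+1}}^2.
\end{gather*}
The last bound holds because its left-hand side is the difference of the first-order Taylor remainders of $C(\cdot;\theta_{i+1})$ and $C(\cdot;\theta_i)$. Hence
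\[
\rho_{i+1}-\rho_i\le6\nu_S\nf{X_{i+1}}^2-\gamma\nf{\Delta_i}^2.
\]
By Lemma \ref{lem:policy}(iii), concavity of $m$ in $\theta$, and \eqref{eq:ascent},
\[
m_{i+2}-m_{i+1}\le\bigl(\nu_S-1/(2\eta)\bigr)\nf{X_{i+1}}^2+2\nf{\Delta_i}^2/\lambda.
\]
Since $\gamma/(24\eta\nu_S)\ge3/\lambda$, these two inequalities give
\begin{equation}\label{eq:Psi}
\Psi_i-\Psi_{i+1}\ge\nf{X_{i+1}}^2/(8\eta)+\nf{\Delta_i}^2/\lambda.
\end{equation}
By induction, $K_i\in\cK_S$ and \eqref{eq:Psi} hold for all $i\ge i_0$.

\emph{Step 3: convergence.} As $m$ is bounded below, \eqref{eq:Psi} shows that $X_i,\Delta_i\to0$. Every limit point of the iterates is thus a fixed point of \eqref{eq:alg}. By Lemma \ref{lem:policy}(i) and concavity in $\theta$, it is a saddle point, and the saddle point is unique because $h$ is strongly convex. So the iterates converge to it, and $\Psi_i$ decreases to zero.

Next, $m_{i+2}+h^*\le\delta_{i+2}\le S\nf{X_{i+2}}^2/(4\alpha\mu^2\eta^2)$. Applying \eqref{eq:Psi} at $i$ and $i+1$ gives $\Psi_{i+2}\le\Psi_{i+1}\le c_2(\Psi_i-\Psi_{i+2})$, with $c_2$ independent of $i$. Hence $\Psi_i$ decays geometrically. By \eqref{eq:Psi}, so do $X_i$ and $\Delta_i$, and therefore the distance to the limit.
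\end{proof}

\section{Proof of Theorem \ref{thm:cycle}}\label{app:cycle}
We build a problem with a rotational symmetry and find a point on which one iteration acts as a rotation. The cost has two components, rotating at frequencies in the ratio $1:2$. They are coupled through the policy so that each pushes the other outward.
\begin{proof}
\emph{Step 1: the problem.} Identify $\mathbb R^{16}$ with $\mathbb C^8$ and $\mathbb R^6$ with $\mathbb C^3$. In this proof, subscripts on $x$ and $u$ denote coordinates. For a constant $n\ge1$ chosen in Step 3, the next state is
\[
(0,\ x_1/n,\ u_1,\ x_2,\ x_3,\ u_2,\ u_3,\ 0).
\]
The initial coordinates are independent, centered, circularly symmetric Gaussians, with $\mathbb E|x_2|^2=n^{-2}$ and $\mathbb E|x_j|^2=1$ otherwise. For $\zeta\in\mathbb C^2$, let $\theta(\zeta)$ have $R=I$ and the state cost
\begin{align*}
&|x_1|^2+|x_2|^2+|x_3|^2+3(|x_5|^2+|x_6|^2+|x_7|^2)+N(|x_4|^2+|x_8|^2)\\
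&\quad+2\re\bigl[(\bar\zeta_1x_6+\zeta_2x_7)\bar x_5+(n\bar\zeta_1x_5+n^2\bar\zeta_2x_6-4n^2\zeta_1x_7+\varrho\bar\zeta_1x_8)\bar x_4\bigr].
\end{align*}
Put $\Theta=\{\theta(\zeta):|\zeta_1|,|\zeta_2|\le1\}$ and $\tilde\theta=\theta(0)$. As real matrices,
\[
\nf{\theta(\zeta)-\tilde\theta}^2=2N_1|\zeta_1|^2+2N_2|\zeta_2|^2,\quad N_1=2(1+n^2+16n^4+\varrho^2),\quad N_2=2(1+n^4).
\]
Choose $\varrho>0$ so that $N_1/N_2=264/5$. With $\Lambda_1=66$, $\Lambda_2=5$, and $\kappa=66/N_1$, this means
\begin{equation}\label{eq:res}
N_j=\Lambda_j/(j^2\kappa),\qquad j=1,2.
\end{equation}
The block of $Q$ on $(x_5,x_6,x_7)$ is at least $(3-\sqrt2)I$. We may therefore choose $N$ so large that $Q\succeq I$ throughout $\Theta$.

\emph{Step 2: an invariant subspace.} Group the coordinates into the layers $\{x_1,u_1\}$, $\{x_2,x_3,u_2,u_3\}$, and $\{x_4,\dots,x_8\}$. The complex-linear policies that preserve layers are
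\[
u_1=w_1x_1,\qquad u_2=w_5x_2+w_2x_3,\qquad u_3=\bar w_3x_2+\bar w_4x_3,\qquad w\in\mathbb C^5,
\]
and they have $\nf K^2=2\sum_p|w_p|^2$. For these policies, $A-BK$ maps each layer into the next, so it is nilpotent and $K\in\cK$. The matrices $\Sigma_K$ and $P_K$ of \S\ref{app:geo} are complex-linear and block diagonal. By Lemma \ref{lem:fazel}, $\nabla_KC$ lies in the same subspace, which is therefore invariant under \eqref{eq:alg}.

Write $[\,\cdot\,]$ for the expected sum over time. Then $[|x_2|^2]=2/n^2$, $[|x_3|^2]=1+|w_1|^2$, and $[x_3\bar x_2]=w_1/n$. Consequently,
\begin{align*}
[u_2\bar x_2]&=2w_5/n^2+w_1w_2/n,&[u_2\bar x_3]&=w_2(1+|w_1|^2)+\bar w_1w_5/n,\\
[u_3\bar x_2]&=2\bar w_3/n^2+w_1\bar w_4/n,&[u_3\bar x_3]&=\bar w_4(1+|w_1|^2)+\bar w_1\bar w_3/n.
\end{align*}
The cross moments of $(x_4,x_5,x_6,x_7)$ equal those of $(x_2,x_3,u_2,u_3)$, and $[x_8\bar x_4]=0$. Up to a constant independent of $(w,\zeta)$, the cost is thus $C=C_1+C_2+C_3$, where
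\begin{align*}
C_1&=2\re\bigl[\bar\zeta_1(w_1+w_2-8w_3)+\bar\zeta_2(w_4+2w_5)\bigr],\\
C_2&=2n\re\bigl[\bar\zeta_2w_1w_2-4\zeta_1w_1\bar w_4\bigr]+C_2',\\
C_2'&=5|w_1|^2+4|w_2|^2+4|w_4|^2+8n^{-2}(|w_3|^2+|w_5|^2)+2n^{-1}\re\bigl[\bar\zeta_1\bar w_1w_5+\zeta_2\bar w_1\bar w_3\bigr],\\
C_3&=|w_1|^2\bigl(2\re[\bar\zeta_1w_2+\bar\zeta_2w_4]+4|w_2|^2+4|w_4|^2\bigr)+8n^{-1}\re\bigl[w_1w_2\bar w_5+w_1w_3\bar w_4\bigr].
\end{align*}
At $\zeta=0$ the gradient vanishes at $w=0$, so $\KE=0$. Also, $C(\KE;\cdot)$ is constant on $\Theta$. In terms of Wirtinger derivatives, \eqref{eq:alg} becomes
\begin{equation}\label{eq:calg}
w_p^+=w_p-\eta\,\partial_{\bar w_p}C(w;\zeta),\qquad
\zeta_j^+=\Pi\Bigl[(1-\lambda\gamma)\zeta_j+\frac\lambda{N_j}\partial_{\bar\zeta_j}C(w^+;\zeta)\Bigr],
\end{equation}
where $\Pi$ projects onto the unit disc.

Let $b=(1,1,-8,1,2)$ and $f=(1,1,1,2,2)$. Then $C_1=2\re\sum_pb_p\bar\zeta_{f_p}w_p$ and $\Lambda_j=\sum_{p:f_p=j}b_p^2$. Every monomial of $C$ is invariant under the rotations $(w_p,\zeta_j)\mapsto(e^{\im f_p\phi}w_p,e^{\im j\phi}\zeta_j)$, so \eqref{eq:calg} commutes with them. It suffices to find a point with $0<\sum_p|w_p|^2\le1$ and $|\zeta_1|=|\zeta_2|=1$ on which \eqref{eq:calg} acts as the rotation by some $\phi\in(0,\pi)$. Every later iteration then acts as the same rotation, and $\tr V$ is bounded on the unit ball of $w$.

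\emph{Step 3: the policy equation.} Put $\epsilon_0=\sqrt{\eta/(\kappa\lambda)}$. For
\[
(\epsilon,\chi)\in[\epsilon_0/2,2\epsilon_0]\times[-\pi/4,\pi/4],
\]
let $\zeta=(1,e^{\im\chi})$ and $\phi=\eta/\epsilon$. Then $\phi\le4\kappa\lambda\epsilon$. Below, implicit constants may depend on $n$, but not on $\epsilon,\chi,\eta,\lambda,\gamma$. Once $n$ is fixed, we make $\epsilon$ and $\lambda$ as small as needed through the choice of $c'$ and $\bar\lambda'$.

The requirement $w_p^+=e^{\im f_p\phi}w_p$ reads
\[
w_p=-\frac{\eta}{e^{\im f_p\phi}-1}\,\partial_{\bar w_p}C(w;\zeta)=\frac{\im\epsilon}{f_p}\bigl(1+O(\lambda\epsilon)\bigr)\partial_{\bar w_p}C(w;\zeta).
\]
For small $\epsilon$, the right-hand side is a contraction of the unit ball. Its fixed point $w$ is $O(\epsilon)$ and continuous in $(\epsilon,\chi)$. Let $v_p=\im\epsilon b_p\zeta_{f_p}/f_p$. One substitution gives $w=v+O(\epsilon^2)\ne0$. A second substitution, together with $w^+-w=O(\lambda\epsilon^2)$, gives
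\[
w_p^+=v_p+(\im\epsilon/f_p)\,\partial_{\bar w_p}C_2(v;\zeta)+O(\epsilon^3+\lambda\epsilon^2).
\]
Define $G_j=\bar\zeta_j\partial_{\bar\zeta_j}C(w^+;\zeta)$. Since $\im\epsilon b_p\bar\zeta_{f_p}/f_p=-\bar v_p$,
\begin{equation}\label{eq:G}
G_j=\frac{\im\epsilon\Lambda_j}{j}+(\mathcal D_jC_2)(v;\zeta)+O(\epsilon^3+\lambda\epsilon^2),\qquad
\mathcal D_j=\bar\zeta_j\partial_{\bar\zeta_j}-\sum_{p:f_p=j}\bar w_p\partial_{\bar w_p}.
\end{equation}
Write $C_2=n(t_1+\bar t_1+t_2+\bar t_2)+C_2'$, where $t_1=\bar\zeta_2w_1w_2$ and $t_2=-4\zeta_1w_1\bar w_4$. The operator $\mathcal D_1$ maps $t_1+\bar t_1+t_2+\bar t_2$ to $-2\bar t_1$, and $\mathcal D_2$ maps it to $t_1-t_2$. At $w=v$, we have $t_1=-\epsilon^2e^{-\im\chi}$ and $t_2=-2\epsilon^2e^{-\im\chi}$. Moreover, $|\mathcal D_jC_2'(v;\zeta)|\le c_0\epsilon^2$ for an absolute constant $c_0$, because the coefficients of $C_2'$ are bounded uniformly in $n$. We now fix $n=2(c_0+2)$. For small $\epsilon$ and $\lambda$, \eqref{eq:G} becomes
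\begin{equation}\label{eq:xi}
G_j=\im\epsilon\Lambda_j/j+\epsilon^2\xi_j,\qquad|\xi_1-2ne^{\im\chi}|\le c_0+1,\qquad|\xi_2-ne^{-\im\chi}|\le c_0+1.
\end{equation}
In particular, $\re\xi_j\ge1$ on the whole rectangle. At $\chi=\pm\pi/4$, we have $\pm\imag\xi_1\ge1$ and $\mp\imag\xi_2\ge1$.

\emph{Step 4: the cost equation.} By \eqref{eq:calg}, $\zeta_j^+=\Pi[\zeta_jY_j]$ with $Y_j=1-\lambda\gamma+\lambda G_j/N_j$. The hypothesis on the ratio gives
\[
\gamma\le\eta/(264\lambda)=\epsilon_0^2/(4N_1)\le\epsilon^2/N_j.
\]
Hence $1\le\re Y_j\le1+O(\lambda\epsilon^2)$, and the projection yields $\zeta_j^+=e^{\im\arg Y_j}\zeta_j$. By \eqref{eq:res} and \eqref{eq:xi},
\[
F_j(\epsilon,\chi):=\frac{\arg Y_j}{j\kappa\lambda\epsilon}=1+\frac{j\epsilon}{\Lambda_j}\imag\xi_j+O(\epsilon^2).
\]
The remaining requirements $\arg Y_j=j\phi$ say that $F_1=F_2=\epsilon_0^2/\epsilon^2$. The continuous function $F_1-\epsilon_0^2/\epsilon^2$ is negative on the side $\epsilon=\epsilon_0/2$ of the rectangle and positive on the side $\epsilon=2\epsilon_0$. The continuous function $F_1-F_2$ is negative on the side $\chi=-\pi/4$ and positive on the side $\chi=\pi/4$. By the Poincar\'e--Miranda theorem, they have a common zero, which gives the required point.
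\end{proof}

\section{Proof of Auxiliary Lemmas in \S\ref{sec:main} and \S\ref{sec:sketch}}
\subsection{Proof of Lemma \ref{lem:policy}}\label{app:policy}
\begin{proof}
We use the notation of \S\ref{app:geo}, and the bounds $\Sigma_K\succeq\mu I$ and $H_K\succeq\alpha I$.

(i) The lower bound is \eqref{eq:diff} with base point $K^*(\theta)$, where $E_{K^*(\theta)}=0$. For the upper bound, take $K+X=K^*(\theta)$ in \eqref{eq:diff} and complete the square:
\[
\delta(K,\theta)\le\tr\bigl(\Sigma_{K^*(\theta)}E_K^\top H_K^{-1}E_K\bigr)\le S\nf{E_K}^2/\alpha.
\]
It remains to note that $\nf G=2\nf{E_K\Sigma_K}\ge2\mu\nf{E_K}$.

(ii) On $\cK_S$, both $\Sigma_K$ and $K$ are bounded, since $\mu\nf K^2\le S$. Any limit $(K,\Sigma)$ of such pairs satisfies $\Sigma\succeq0$ and $\Sigma=\Sigma_0+T\Sigma T^\top$, where $T=A-BK$. As $\Sigma_0\succ0$, Lyapunov's criterion gives $K\in\cK$ and $\Sigma=\Sigma_K$. Thus $\cK_S$ is compact.

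Let $K\in\cK_S$, $\nf X=1$, and let $\dot\Sigma$ be the derivative of $\Sigma_K$ in the direction $X$. By \eqref{eq:diff},
\[
\nabla_K^2C[X,X]=2\tr(\Sigma_KX^\top H_KX)+4\tr(\dot\Sigma X^\top E_K).
\]
Since $\mu\|P_K\|\le C(K;\theta)\le\beta S$, both $\|H_K\|$ and $\|B\|^2\|P_K\|$ are at most $\bar H=\beta(\mu+\|B\|^2S)/\mu$. The form $x^\top P_Kx-2v^\top E_Kx+v^\top H_Kv$ is the cost of playing $-Kx+v$ at state $x$ and following $K$ afterwards, so it is nonnegative. Hence $\|E_K\|^2\le\|P_K\|\|H_K\|$ and $\|B\|\|E_K\|\le\bar H$.

Differentiating the Lyapunov equation gives $\dot\Sigma=\sum_{t\ge0}T^tY(T^\top)^t$, with $Y=-BX\Sigma_KT^\top-T\Sigma_KX^\top B^\top$. From $T\Sigma_KT^\top\preceq\Sigma_K$ we get $\|T\Sigma_K\|\le S$, and so $\pm Y\preceq(2\|B\|S/\mu)\Sigma_0$. Therefore $\pm\dot\Sigma\preceq(2\|B\|S/\mu)\Sigma_K$, and $\dot\Sigma$ has trace norm at most $2\|B\|S^2/\mu$. Altogether,
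\[
|\nabla^2_KC[X,X]|\le2\bar HS+8\bar HS^2/\mu\le\nu_S.
\]

(iii) Assume $G\ne0$. The set $\{K'\in\cK:C(K';\theta)\le C(K;\theta)\}$ is a compact subset of $\cK_S$. Let $t\in(0,\eta]$ be maximal such that it contains the segment from $K$ to $K-tG$. By (ii), $C(K-tG;\theta)\le C(K;\theta)-t\nf G^2/2$. This decrease is strict and $\cK$ is open, so maximality forces $t=\eta$. The factor $1-q$ follows from (i). Taking $\eta=1/\nu_S$ and using $\delta\ge0$ gives the bound on $\nf G^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lip}}\label{app:lip}
\begin{proof}
For square-summable random sequences $y,y'$ in $\mathbb R^{d+k}$ and a symmetric matrix $\Delta$, put $\ip y{y'}_\Delta=\mathbb E\sum_ty_t^\top\Delta y'_t$ and $|y|^2=\ip yy_I$. Then $|\ip y{y'}_\Delta|\le\nf\Delta|y||y'|$. Let $z$, $z_\theta$, and $z_{\theta'}$ be the state-action trajectories of $K$, $K^*(\theta)$, and $K^*(\theta')$ from the same initial state. Each has norm at most $\sqrt S$.

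The square-summable trajectories from this initial state form an affine space, on which $z_\theta$ minimizes $\ip yy_\theta$. Hence $\ip{z_\theta}{y-z_\theta}_\theta=0$ for every such trajectory $y$, and likewise for $\theta'$. With $\Delta=\theta'-\theta$, it follows that
\[
\delta(K,\theta)=\ip{z-z_\theta}{z-z_\theta}_\theta\ge\alpha|z-z_\theta|^2,\qquad
C(K^*(\theta');\theta')-C(K^*(\theta);\theta)=\ip{z_{\theta'}}{z_\theta}_\Delta.
\]
Therefore
\[
|\delta(K,\theta')-\delta(K,\theta)|=|\ip{z-z_{\theta'}}z_\Delta+\ip{z_{\theta'}}{z-z_\theta}_\Delta|
\le\sqrt\ell\,\nf\Delta\bigl(\sqrt{\delta(K,\theta')}+\sqrt{\delta(K,\theta)}\bigr),
\]
which is the first claim. For the second, take instead $\Delta=V(K)-V(K^*(\theta))$. Then $\nf\Delta^2=\ip{z-z_\theta}{z+z_\theta}_\Delta\le2\nf\Delta\sqrt{\ell\,\delta(K,\theta)}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:saddle}}\label{app:saddle}
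\begin{proof}
By \eqref{eq:h} and Lemma \ref{lem:lip}, $h$ is continuous, so $\Theta^*$ is nonempty. Take $\theta^*\in\Theta^*$ and put $K^*=K^*(\theta^*)$. For $\theta\in\Theta$ and $t\in(0,1]$, let $\theta^t=(1-t)\theta^*+t\theta$. Lemma \ref{lem:lip} and concavity give
\[
h^*\le h(\theta^t)=\delta(K^*,\theta^t)-m(K^*,\theta^t)\le\ell t^2D^2+(1-t)h^*-t\,m(K^*,\theta).
\]
Letting $t\to0$, we find $m(K^*,\theta)\le-h^*=m(K^*,\theta^*)$. So $(K^*,\theta^*)$ is a saddle point, and $\delta(K^*,\theta)\le h(\theta)-h^*$ by \eqref{eq:h}. In particular, $K^*(\theta)=K^*$ for every $\theta\in\Theta^*$.

Conversely, a saddle point $(K,\theta)$ has $K=K^*(\theta)$ and $h(\theta)=-m(K,\theta)\le-m(K,\theta')\le h(\theta')$ for all $\theta'\in\Theta$. If $\psi\equiv0$, then $h=\delta(\KE,\cdot)$ is nonnegative and vanishes at $\tilde\theta$, which gives the last statement.
\end{proof}

\subsection{Proof of Lemma \ref{lem:three}}\label{app:three}
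\begin{proof}
Concavity and $\nu$-smoothness of $m(K_{i+1},\cdot)$ bound the left-hand side by $\ip{g_i}{\theta-\theta_{i+1}}+\nu\nf{\Delta_i}^2/2$. The optimality condition of the projection gives
\[
2\lambda\ip{g_i}{\theta-\theta_{i+1}}\le2\ip{\Delta_i}{\theta-\theta_{i+1}}=\nf{\theta_i-\theta}^2-\nf{\theta_{i+1}-\theta}^2-\nf{\Delta_i}^2.
\]
The claim follows from $\nu/2\le1/(4\lambda)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:steps}}\label{app:steps}
\begin{proof}
Let $\mathcal J=V'(K_{i+1})$, with adjoint $\mathcal J^*$. As $C$ is linear in $\theta$, subtracting two consecutive policy updates gives $X_{i+1}+\eta\mathcal J^*\Delta_i=X_i-\eta\mathcal H_iX_i$. Hence
\[
\nf{X_{i+1}}^2\le\nf{X_i-\eta\mathcal H_iX_i}^2-2\eta\ip{\Delta_i}{\mathcal JX_{i+1}}.
\]
Put $p=\nabla\psi(\theta_{i+1})-\nabla\psi(\theta_i)$ and $U=\Delta_i+\lambda(g_{i+1}-g_i)=\Delta_i+\lambda(W_i-p)$. The projection is nonexpansive, so $\nf{\Delta_{i+1}}\le\nf U$. Cocoercivity gives $\nf p^2\le\nu\ip p{\Delta_i}$, and strong convexity gives $\ip p{\Delta_i}\ge\gamma\nf{\Delta_i}^2$. Using $\nf{W_i-p}^2\le2\nf{W_i}^2+2\nf p^2$ and $\lambda\nu\le1/2$, we obtain
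\[
\nf{\Delta_{i+1}}^2\le(1-\lambda\gamma)\nf{\Delta_i}^2+2\lambda\ip{\Delta_i}{W_i}+2\lambda^2\nf{W_i}^2.
\]
Dividing the two displays by $\eta$ and $\lambda$ and adding them proves \eqref{eq:steps}.

The optimality condition of the projection at step $i$, tested at $\theta_{i+2}$, gives $\lambda\ip{g_i}{\Delta_{i+1}}\le\ip{\Delta_i}{\Delta_{i+1}}$. Thus $\lambda\ip{g_{i+1}}{\Delta_{i+1}}\le\ip U{\Delta_{i+1}}\le\nf U^2$. By cocoercivity, $\nf{\Delta_i-\lambda p}\le\nf{\Delta_i}$, so $\nf U\le\nf{\Delta_i}+\lambda\nf{W_i}$. This proves \eqref{eq:ascent}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:qg}}\label{app:qg}
\begin{proof}
In case (i), $h$ is $\gamma$-strongly convex, which gives the claim. Now let $\psi\equiv0$. The map $\mathcal M\theta=\nabla_KC(\KE;\theta)$ is linear. By Lemmas \ref{lem:saddle} and \ref{lem:policy},
\begin{equation}\label{eq:M}
\Theta^*=\Theta\cap\ker\mathcal M,\qquad h(\theta)-h^*=\delta(\KE,\theta)\ge\nf{\mathcal M\theta}^2/(2\nu_S).
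\end{equation}
If $\Theta$ is a polytope, the error bound of \citet{hoffman} provides a constant $c$ with $\dist(\theta,\Theta\cap\ker\mathcal M)\le c\nf{\mathcal M\theta}$ on $\Theta$. This settles case (iii).

For case (ii) we use a standard linear regularity argument \citep{bauschke}. Let $\mathcal T$ be the span of $\Theta-\tilde\theta$, and choose $r>0$ such that $\Theta$ contains the closed ball of radius $r$ around $\tilde\theta$ in $\tilde\theta+\mathcal T$. If $\mathcal M$ vanishes on $\mathcal T$, then $\Theta^*=\Theta$ and any $\sigma$ works. Otherwise, let $s$ be the smallest nonzero singular value of $\mathcal M$ restricted to $\mathcal T$.

Given $\theta\in\Theta\setminus\Theta^*$, let $\theta'$ be its projection onto $\tilde\theta+(\mathcal T\cap\ker\mathcal M)$, and put $e=\nf{\theta-\theta'}$. Then $0<e\le\nf{\mathcal M\theta}/s$. The point
\[
\frac{r\theta'+e\tilde\theta}{r+e}=\frac r{r+e}\,\theta+\frac e{r+e}\Bigl(\tilde\theta+\frac re(\theta'-\theta)\Bigr)
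\]
lies in $\ker\mathcal M$ by its first expression and in $\Theta$ by its second. Its distance from $\theta$ is at most $e(1+D/r)$. By \eqref{eq:M}, Condition \ref{con:qg} therefore holds with
\begin{equation}\label{eq:sigma}
\sigma=\frac{s^2}{\nu_S(1+D/r)^2}.
\end{equation}
This settles case (ii).
\end{proof}

\section{Auxiliary Geometric Lemma}\label{app:geo}
We record the two identities taken from \citet{fazel}. For $K\in\cK$ and $\theta=\diag(Q,R)\succ0$, let $P_K$ solve
\[
P_K=Q+K^\top RK+(A-BK)^\top P_K(A-BK),
\]
so that $C(K;\theta)=\ip{P_K}{\Sigma_0}$. Put $H_K=R+B^\top P_KB$ and $E_K=RK-B^\top P_K(A-BK)$.
\begin{lemma}[Policy gradient and difference of costs, \citealp{fazel}]\label{lem:fazel}
We have $\nabla_KC(K;\theta)=2E_K\Sigma_K$. If also $K+X\in\cK$, then
\begin{equation}\label{eq:diff}
C(K+X;\theta)-C(K;\theta)=2\tr(\Sigma_{K+X}X^\top E_K)+\tr(\Sigma_{K+X}X^\top H_KX).
\end{equation}
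\end{lemma}

\end{document}
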